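# Learning to Predict Non-Deterministically Generated Strings When the Bias Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koppel (1991) showed that a time-bounded generator which computes some of its bits, and tosses a fair coin for the others, can be learned with probability 1. He asked what happens if the coin has a known bias. We show that one algorithm suffices even if the bias is unknown, non-computable, and reset by an adversary before every toss, provided that both outcomes keep probability at least 1/r for some unknown r. We also determine, up to a constant factor, all computable bounds on the expected number of mistakes that can be attained in terms of r and the program length k. For example, $O(k^a r^b)$ is attainable if and only if $1/a+1/b\le 1$. The lower bound holds already for a fixed coin. The upper bound holds over every finite alphabet, with constants independent of the alphabet.

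**Keywords.** Prediction, learning in the limit, mistake bounds, Santha–Vazirani sources, adaptation

## 1. Introduction

Consider the native speaker of Koppel (1991). He is asked, sentence after sentence, whether the sentence is grammatical. When he knows he answers correctly, and when he does not know he secretly tosses a fair coin. The learner must predict which of "yes," "no" and "don't know" lies behind the next answer. Koppel's main theorem says that, given a time bound on the native's computations, an algorithm can do this with finitely many mistakes, with probability 1.

A real informant is unlikely to guess so evenly. He may say "no" to nearly every unfamiliar sentence, and his leaning may change as the interview goes on. We assume only that each answer has probability at least 1/r whenever he guesses, as in the sources of Santha and Vazirani (1986). The learner is not told r. A long run of "no" may now be a rule of the language, or merely the habit of a lopsided guesser.

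The same difficulty arises in the card game studied by Dietterich and Michalski (1986). A secret rule determines which cards may follow those already played. We watch a player who has tastes of his own, and we wish to name the exact set of legal cards. A card which does not appear may be forbidden, or it may be disliked.

We show that learning is possible in both situations, and we find its cost. Let k be the length of the generator's program and let $k_0$ be a suitable constant. A computable bound M(k, r) on the expected number of mistakes, non-decreasing in k, can be attained up to a constant factor exactly when

$$M(k,r)+M(k_0,R)=\Omega\!\left(R+\frac{kR}{\log(2R/r)}\right)\qquad\text{for all } k\ge k_0,\ 2\le r\le R .$$

Several earlier results come close. For deterministic generators, O(k) mistakes suffice (Barzdin & Freivalds, 1972). For a known computable bias p, Koppel's question can be answered from Solomonoff's (1978) convergence theorem: mix the time-bounded generators and round the forecast to the nearest of 0, p and 1. We claim no novelty for that case. Chater and Vitányi (2007) bound over- and undergeneralization for computable sources. Lattimore, Hutter and Gavane (2011) and Bauwens and Kuznetsov (2026) forecast the determined bits whatever the other bits are, but their learner need not say which bits are determined. Wu and Santhanam (2020) give general criteria for prediction with finitely many errors.

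The closest work lets an adversary choose the probabilities from convex sets. Kosoy (2017) and Appel and Kosoy (2025) construct forecasts which approach the true set. Wu, Grama and Szpankowski (2023, revised version) recover the true labels with $O((\log N)/\delta)$ expected mistakes, given N hypotheses and known sets at squared Hellinger distance δ. For bits this yields O(kr) mistakes when k and r are known. They also adapt to unknown noise on a finite class when a fixed, known loss function favors the true label. Here there is no such loss: if it prefers "no" to "don't know" on hearing "no," it also prefers "no" against a sufficiently lopsided guesser. Indeed, we shall see that O(kr) cannot be attained when both parameters are unknown.

The article proceeds as follows. We formalize natives and mistake bounds. We then prove the lower bound and develop some tools for learning from letters that fail to appear. Finally we assemble the algorithm and work out several bounds explicitly.

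## 2. Formalizing the problem

Let Σ be a finite alphabet containing 0 and 1. For a string y, we write $y_n$ for its nth letter and $y^n$ for its first n letters. Logarithms are to base 2.

A *generator* f assigns to each finite string S a non-empty set $f(S)\subseteq\Sigma$ of legal next letters. We write c for {0, 1}. Over the binary alphabet, generators are Koppel's non-deterministic bit generators (NDBGs).

**Definition.** Let r ≥ 2. An *r-native* of f is a probability distribution on infinite strings with the following property. Given any initial segment S of positive probability, the next letter lies in f(S) with probability 1, and each letter of f(S) has probability at least 1/r.

A native need not be computable or stationary. If $r\le R$, every r-native is an R-native. If all values of f are subsets of {0, 1}, a *coin native* of f resolves each c by an independent toss of one fixed coin. Koppel's natives are the coin 2-natives.

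**Definition.** A *family* is a list of generators $f_z$, indexed by binary strings z, such that $(z,S)\mapsto f_z(S)$ is total and computable. We call z a *program* for $f_z$.

This covers Koppel's setting. For a computable g, he calls an NDBG *g-bounded* if some program z, reading the tosses from a tape, always prints the first n generated bits within g(n) steps. Given any z and S, run z for $g(|S|+1)$ steps on each of the finitely many tape contents it can read in that time. Let $f_z(S)$ be the set of bits a for which some run prints a string beginning with Sa, or c if there is no such bit. This is a family. Each g-bounded NDBG agrees with one of its members on all the strings that it can generate, and so has the same natives.

Our algorithm works for every family. For the lower bound, the family must contain some very simple generators.

Let ℓ ≥ 1, d ≥ 0, and $a_1,\dots,a_d\in\{0,\dots,2^\ell-1\}$. The *comb* with these parameters is defined as follows. If S is binary, contains exactly i − 1 ones with $i\le d$, and ends in a run of exactly n ≥ 0 zeros, then

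$$f(S)=\begin{cases}c&\text{if } n\equiv a_i \pmod{2^\ell},\\ \{0\}&\text{otherwise.}\end{cases}$$

On all other strings f(S) = c. For d = 0 we get the *constant generator*, which always guesses.

**Definition.** A family is *rich* if, for some integer $k_1\ge0$, every comb has a program of length at most $k_1+(d+1)\ell$.

A comb can be described by $1^\ell0$ followed by the $a_i$ in ℓ bits each. Hence every family can be made rich by adding one bit to its programs. Likewise, take a universal machine which simulates other machines by fixed prefixes, and cut it off after $g(|z|+|S|)$ steps, with default value Σ. The resulting family is rich as soon as g exceeds a fixed computable function, which is a polynomial for the usual machines.

## 3. Learning

A *predictor* P assigns a subset of Σ to each finite string. An *algorithm* is a total computable predictor. In round n the predictor announces $P(y^{n-1})$, and then sees $y_n$. It makes a *mistake* if $P(y^{n-1})\ne f(y^{n-1})$. It is never shown the value of f.

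**Definition.** P *learns a native with probability* 1 if it almost surely makes only finitely many mistakes.

We also wish to count the mistakes. Fix a family and an integer $k_0\ge1$. In statements about rich families we assume $k_0\ge k_1+2$. From now on $k\ge k_0$ and $r,R\ge2$ are integers.

**Definition.** A *bound* is a computable function M(k, r) with positive integer values, non-decreasing in k. A predictor *attains* M if there is a constant C such that, for all k and r, its expected number of mistakes against every r-native of every $f_z$ with $|z|\le k$ is at most CM(k, r).

The predictor is told neither k nor r. If it attains any bound at all, then it learns all these natives with probability 1.

For $r\le R$ put

$$\Phi(k,r,R)=R\left(1+\frac{k}{\log(2R/r)}\right).$$

**Definition.** A bound M is *admissible* if, for some γ > 0,

$$M(k,r)+M(k_0,R)\ \ge\ \gamma\,\Phi(k,r,R)\qquad\text{for all } k\ge k_0,\ 2\le r\le R. \tag{1}$$

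We shall prove that an algorithm can attain any admissible bound, and that for a rich family no other bound can be attained.

## 4. Indirect evidence

We begin with the obstacle. The output of a lopsided coin can be explained by the constant generator. It can be explained equally well by a long program which guesses seldom and uses a more even coin. The two explanations disagree in a large share of the rounds, and a learner must be wrong about one of them.

**Theorem 1.** *Let the family be rich, and let P be any predictor, possibly randomized and non-computable. Let* Err(k, r) *be the supremum of its expected number of mistakes over the coin r-natives of the* $f_z$ *with* $|z|\le k$*. Then for all* $k\ge k_0$ *and* $r\le R$,

$$\mathrm{Err}(k,r)+\mathrm{Err}(k_0,R)\ \ge\ \frac{\Phi(k,r,R)}{3k_1+21}.$$

*Proof.* First take any ℓ, d ≥ 1 with $k_1+(d+1)\ell\le k$. Put $L=2^\ell$ and q = 1/r, and define p by $(1-p)^L=1-q$. Then $p\le q\le 1/2$, so $q\ge p(2-p)\ge 3p/2$. Together with $1-Lp\le(1-p)^L\le1/(1+Lp)$, this gives

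$$\frac1L\le\frac pq\le\frac23,\qquad \frac1{rL}\le p\le\frac2{rL}. \tag{2}$$

Choose a comb at random, taking $a_1,\dots,a_d$ independently with $\Pr[a_i=a]=p(1-p)^a/q$ for $0\le a<L$. Let it guess 1 with probability q. The runs of zeros preceding the first d ones have independent lengths. For $0\le a<L$ and b ≥ 0, such a run has length a + Lb with probability

$$\frac{p(1-p)^a}{q}\cdot q(1-q)^b=p(1-p)^{a+Lb}.$$

(This splitting of a geometric variable is familiar from the run-length codes of Golomb (1966).) Hence, up to the round τ of the dth one, the string has exactly the distribution produced by the constant generator with a coin showing 1 with probability p. In particular, $\mathbf E\tau=d/p\ge drL/2$.

Let $N_d$ count the rounds up to τ in which P predicts c. The expectations of $N_d$ and τ are the same in the two experiments. Given a binary history with fewer than d ones, the next bit is 1 with probability p. So the random comb has value c with conditional probability p/q. Given the history, the prediction is independent of the comb. Therefore (2) yields

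$$\mathrm{Err}(k,r)\ \ge\ \tfrac13\,\mathbf E N_d+\tfrac1L\,\mathbf E(\tau-N_d). \tag{3}$$

Taking ℓ = 1, we obtain

$$\mathrm{Err}(k,r)\ge dr/3\qquad\text{if } k_1+d+1\le k. \tag{4}$$

If $rL\le R$, the constant generator with coin p is an R-native. Every prediction other than c is a mistake against it. Thus $\mathrm{Err}(k_0,R)\ge\mathbf E(\tau-N_d)$, and so

$$\mathrm{Err}(k,r)+\mathrm{Err}(k_0,R)\ge drL/6\qquad\text{if } rL\le R. \tag{5}$$

Now let $T=\mathrm{Err}(k,r)+\mathrm{Err}(k_0,R)$. Applying (4) to $(k_0,R)$ with d = 1 gives $T\ge R/3$. Choose

$$\ell=\max\{1,\lfloor\log(R/r)\rfloor\},\qquad d=\lfloor(k-k_1)/\ell\rfloor-1 .$$

Then $T\ge dR/12$. This is trivial if d ≤ 0. Otherwise it follows from (5) when $R\ge2r$, and from (4) when R < 2r. Since $\ell\le\log(2R/r)$ and $k/\ell\le d+2+k_1$,

$$\Phi(k,r,R)\le dR+(k_1+3)R\le(3k_1+21)\,T.\qquad\text{QED}$$

To match this bound we distinguish two kinds of mistake. A round with history S is an *excess* if $P(S)\not\subseteq f(S)$, and an *omission* if $f(S)\not\subseteq P(S)$. Every mistake is of at least one kind. We write ex(P) and om(P) for their total numbers along the string.

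The learner cannot count either of these. It can count its *surprises*, the rounds in which the next letter falls outside its prediction.

**Definition.** A predictor is *s-safe* if it has at most s surprises on every infinite string.

We use the inequality of Ville (1939): if $X_n$ is a non-negative supermartingale with constant initial value $X_0$, then $\Pr[X_n\ge T\text{ for some }n]\le X_0/T$.

**Theorem 2.** *If P is s-safe, then against any r-native of any generator,*

$$\Pr[\mathrm{om}(P)\ge x]\le 2^s e^{-x/(2r)} .$$

*Proof.* Let $s_n$ and $o_n$ count the surprises and omissions in the first n rounds. An omission causes a surprise with conditional probability at least 1/r. Hence $2^{-s_n}\bigl(1-\frac1{2r}\bigr)^{-o_n}$ is a supermartingale starting at 1. If $o_n\ge x$, its value is at least $2^{-s}e^{x/(2r)}$. QED

Excesses are controlled by a weighted vote (Littlestone & Warmuth, 1994) with a low threshold. Lopsided votes were used to trade errors against abstentions by Sayedi, Zadimoghaddam and Blum (2010). Our voters also pay for the letters they permit, which is a form of the "size principle" (Tenenbaum & Griffiths, 2001).

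**Theorem 3.** *Given a list H of N programs, a rational ρ ≥ 2, and integers s, i ≥ 1, one can effectively construct an s-safe algorithm V with the following property. Against every ρ-native of a generator in H, with probability at least* $1-N2^{-si}$,

$$\mathrm{ex}(V)\le 8\,i\,2^i\rho s .$$

*Proof.* Put $\lambda=2^i$, $\beta=1-1/\rho$ and $\eta=1/(8\lambda\rho)$. Each h in H starts with weight 1. At history S, predict the set K of those letters a for which the generators with $a\in h(S)$ hold more than a fraction 1/(8λ) of the total weight. If the total weight is zero, predict Σ. On seeing the letter x, multiply the weight of h by $\beta^{|h(S)\cap K|}$ if $x\in h(S)$, and by 0 otherwise.

The algorithm V follows this vote until its sth surprise, and predicts Σ thereafter. So V is s-safe. We analyze the vote as if it were never stopped.

Let f be the true generator. Almost surely its weight stays positive. Let Y be the total weight divided by the weight of f. Then Y ≥ 1, and initially Y = N. Fix a round with history S, let $\pi_h$ be the normalized weights, and put

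$$d_h^+=|(K\cap h(S))\setminus f(S)|,\qquad d_h^-=|(K\cap f(S))\setminus h(S)| .$$

In this round Y is multiplied by

$$Z=\sum_{h:\ x\in h(S)}\pi_h\,\beta^{\,d_h^+-d_h^-}.$$

All probabilities in the next two paragraphs are conditional on S. Let $u=\Pr[x\notin K]$.

Since $d_h^-\le|f(S)|\le\rho$, we have $\beta^{-d_h^-}\le\beta^{-\rho}\le4$. If $x\notin K$, the generators permitting x have normalized weight at most 1/(8λ) in all. Hence $Z\le1/(2\lambda)$ whenever there is a surprise.

On the other hand, each legal letter has probability at least 1/ρ, so

$$\Pr[x\in K\cap h(S)]\le1-u-d_h^-/\rho\le(1-u)(1-d_h^-/\rho)\le(1-u)\beta^{d_h^-}.$$

Consequently $\mathbf E[Z\,1_{x\in K}]\le(1-u)\sum_h\pi_h\beta^{d_h^+}$. The last sum is at most 1. In an excess round, some letter of K is illegal, and the generators permitting it have $d_h^+\ge1$ and weight more than 1/(8λ). The sum is then at most 1 − η.

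Let $s_n$ and $t_n$ count the surprises and excesses in the first n rounds, and put

$$X_n=Y_n\,\lambda^{s_n}(1-\eta)^{-t_n}.$$

Whether a round is an excess is determined by its history. So in each round X is multiplied by a factor whose conditional expectation is at most $(1-u)+u/(2(1-\eta))\le1$. By Ville's inequality, with probability at least $1-N\lambda^{-s}$ we have $X_n<\lambda^s$ for all n.

On this event $s_n<s$ for all n, so V coincides with the vote. Also $e^{\eta t_n}<2^{si}$, so $t_n\le si/\eta=8i2^i\rho s$. QED

We shall need many such votes, tuned to different biases. Trying them in turn would add up their surprises. The next theorem combines two predictors with no increase in s.

**Merging Theorem.** *Given s-safe algorithms P and Q and a rational b ≥ 0, one can effectively construct an s-safe algorithm* $[P,Q]_b$ *such that, for every generator and along every string,*

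1. *if* $\mathrm{ex}(P)+\mathrm{om}(Q)\le b$*, then* $\mathrm{ex}([P,Q]_b)\le\mathrm{ex}(P)+b$;
2. *if* $\mathrm{ex}(Q)+\mathrm{om}(P)\le b$*, then* $\mathrm{ex}([P,Q]_b)\le\mathrm{ex}(Q)+b$.

*Proof.* Let u count the rounds with $P(S)\not\subseteq Q(S)$, and let v count those with $Q(S)\not\subseteq P(S)$. Both counts include the current round. While $u,v\le b$, predict $P(S)\cup Q(S)$. From the first round in which this condition fails, follow Q forever if u > b in that round, and follow P forever otherwise.

Along any one string, these predictions either always contain those of P or always contain those of Q. This proves safety.

A round with $P(S)\not\subseteq Q(S)$ is an excess of P or an omission of Q. So under the first hypothesis u never exceeds b, and a switch can only be to P. Before the switch, the union differs from P(S) in at most b rounds. This proves the first assertion. Under the second hypothesis v never exceeds b, a switch can only be to Q, and the same argument applies. QED

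## 5. The algorithm

The central step is an algorithm with a fixed budget of O(mR) mistakes. It handles all $r\le R$ at once, and it tolerates longer programs as the guessing becomes more even, at just the rate that appears in Theorem 1.

**Theorem 4.** *For any family, and integers m ≥ 1 and R ≥ 2, one can effectively construct an algorithm* $G_{m,R}$ *with the following property. If* $2\le r\le R$ *and* $|z|\le m\log(2R/r)$*, then against every r-native of* $f_z$,

$$\Pr[\,G_{m,R}\text{ makes more than }1088\,mR\text{ mistakes}\,]\le\left(\frac r{2R}\right)^{2m}.$$

**Main Theorem.** *Fix a family over a finite alphabet, and let M be a bound.*

*(a) If M satisfies (1), then one algorithm makes at most* $2^{15}\lceil1/\gamma\rceil\,M(k,r)$ *expected mistakes against every r-native of every* $f_z$ *with* $|z|\le k$*, for all k and r simultaneously.*

*(b) If the family is rich and M is not admissible, then no predictor attains M. This remains true if the predictor may be randomized and non-computable, and faces only coin natives.*

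*In particular, for every computable g, one algorithm learns with probability 1 every r-native of every g-bounded NDBG, for every r.*

*Proof of Main Theorem from Theorem 4.* Part (b) is immediate from Theorem 1. The last assertion follows from (a), because $\Phi(k,r,R)\le2kR\le k^2+R^2$ shows that $k^2+r^2$ is admissible.

To prove (a), multiply M by $\lceil1/\gamma\rceil$, so that (1) holds with γ = 1. Taking $k=k_0$ and r = R in (1) gives $M(k_0,R)\ge R$.

For j ≥ 1, let $R_j$ be the largest R ≥ 2 with $M(k_0,R)\le2^j$, or 2 if there is none. Only $R\le2^j$ need be tested, so $R_j$ is computable. Put

$$m_j=\lceil2^{j+1}/R_j\rceil,\qquad G_j=G_{m_j,R_j},\qquad B_j=3264\cdot2^j .$$

Then $2^{j+1}\le m_jR_j\le3\cdot2^j$, so $1088\,m_jR_j\le B_j$. Say that $G_j$ *fails* if it makes more than $B_j$ mistakes.

We choose among the $G_j$ by comparing neighbors, an idea taken from Lepski's (1990) method of adaptive estimation. In round n, call j *split* if $G_j$ and $G_{j+1}$ disagree in more than $3B_j$ of the rounds 1, …, n. Let j(n) be one more than the largest split index, or 1 if there is none. The algorithm A predicts as $G_{j(n)}$ does. Only indices with $3B_j<n$ can be split, so A is computable.

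**Claim.** *If no* $G_j$ *with* $j\ge K$ *fails, then A makes at most* $4B_K$ *mistakes.*

*Proof of Claim.* For $j\ge K$, the predictors $G_j$ and $G_{j+1}$ disagree at most $B_j+B_{j+1}=3B_j$ times. So j is never split, and $j(n)\le K$ for all n. If A differs from $G_K$ in round n, then $G_j$ and $G_{j+1}$ disagree in that round for some j with $j(n)\le j<K$. Charge the round to this j. Since j is not split in any round charged to it, it is charged at most $3B_j$ times. The number of mistakes is therefore at most $B_K+3\sum_{j<K}B_j\le4B_K$. This proves the Claim.

Now fix an r-native of $f_z$ with $|z|\le k$. Let J be least with $M(k,r)\le2^J$. Then $r\le M(k_0,r)\le2^J$. For every $j\ge J$ it follows that $r\le R_j$ and $M(k_0,R_j)\le2^j$. By (1),

$$\Phi(k,r,R_j)\le M(k,r)+M(k_0,R_j)\le2^{j+1}\le m_jR_j .$$

Hence $k\le m_j\log(2R_j/r)$, and Theorem 4 applies to $G_j$. Since $x^m\le x/m$ for $0\le x\le1/2$ and integers m ≥ 1,

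$$\Pr[G_j\text{ fails}]\le\left(\frac r{2m_jR_j}\right)^2\le4^{J-j-2}.$$

These probabilities are summable. So almost surely there is a least $K\ge J$ such that no $G_j$ with $j\ge K$ fails. If K = j + 1 with $j\ge J$, then $G_j$ fails. Thus

$$\mathbf E\,2^K\le2^J+\sum_{j\ge J}2^{j+1}4^{J-j-2}=\tfrac54\,2^J\le\tfrac52\,M(k,r).$$

By the Claim, the expected number of mistakes is at most $4\cdot3264\cdot\frac52\,M(k,r)<2^{15}M(k,r)$. QED

It remains to construct $G_{m,R}$.

*Proof of Theorem 4.* Put

$$s=17m,\qquad \rho_i=R/16^{\,i-1},\qquad b_i=64\,sR/4^i ,$$

and let I be the largest i with $\rho_i\ge2$. For $1\le i\le I$, let $V_i$ be the algorithm of Theorem 3 for the programs of length at most 5mi, with parameters $\rho_i$, s and i. Merge these algorithms, starting from the last:

$$Q_I=V_I,\qquad Q_i=[V_i,Q_{i+1}]_{2b_i}\quad(i<I).$$

Let $G_{m,R}=Q_1$. All the $V_i$ and $Q_i$ are s-safe.

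Take a native as in the theorem, and let i be the largest index with $\rho_i\ge r$. Then $1\le i\le I$ and $R/r<16^i$. Hence $\log(2R/r)\le5i$, and $|z|\le5mi$. So $f_z$ is among the fewer than $2^{5mi+1}$ voters of $V_i$, and the native is a $\rho_i$-native. Since $2i\le2^i$,

$$8i2^i\rho_is=128\,i\,sR/8^i\le b_i .$$

By Theorem 3, $\mathrm{ex}(V_i)\le b_i$ except with probability at most $2^{5mi+1}2^{-si}$.

Next, $b_i/(2r)\ge b_i/(2\rho_i)=2s4^i$. By Theorem 2, any given s-safe predictor has more than $b_i$ omissions with probability at most $2^se^{-2s4^i}\le2^{-si}$. We apply this to $V_1,\dots,V_{i-1}$, to $Q_1$, and to $Q_{i+1}$ if i < I. Note that Theorem 2 does not require $f_z$ to be among the voters of these predictors.

Altogether, the exceptional events have probability at most

$$(2^{5mi+1}+i+1)\,2^{-17mi}\le2^{-10mi}\le\left(\frac r{2R}\right)^{2m}.$$

Suppose that none of them occurs. We show by downward induction that $\mathrm{ex}(Q_j)\le3b_j$ for $j=i,\dots,1$.

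If i = I, the first step is immediate. Otherwise $\mathrm{ex}(V_i)+\mathrm{om}(Q_{i+1})\le2b_i$, and part 1 of the Merging Theorem gives $\mathrm{ex}(Q_i)\le3b_i$.

For j < i, we have $\mathrm{ex}(Q_{j+1})\le3b_{j+1}\le b_j$ and $\mathrm{om}(V_j)\le b_i\le b_j$. Part 2 of the Merging Theorem gives $\mathrm{ex}(Q_j)\le3b_j$.

Finally, $\mathrm{om}(Q_1)\le b_i\le b_1$. So $Q_1$ makes at most $4b_1=1088\,mR$ mistakes. QED

If the learner is promised that $r\le R_0$, the Main Theorem holds with r and R restricted to that range throughout, and the proof is unchanged. The bound $kR_0$ is then admissible, and by (4) its order is optimal at $r=R_0$. Thus the theorem includes the rate Θ(kr) for a known bias.

## 6. Examples

In this section the family is rich, and $t=\log(2R/r)$. We ignore the rounding of bounds to integers, which affects only constant factors.

**Example 1.** *For rational a, b ≥ 1, the bound* $k^ar^b$ *is attainable if and only if* $1/a+1/b\le1$*. In that case even* $k^a+r^b$ *is attainable.*

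If $1/a+1/b\le1$, Young's inequality gives $kR\le k^a+R^b$, so $k^a+r^b$ is admissible. Conversely, put r = 2 and $R=\lceil k^{a/b}\rceil$ in (1). This gives $k^{1+a/b}/\log k=O(k^a)$, and hence $1+a/b\le a$.

**Example 2.** *Let* $T=\log(2+k/r)$*. The bound* $M(k,r)=r^2+(k/T)^2$ *is attainable. Every attainable bound M′ with* $M'(k_0,R)=O(R^2)$ *satisfies* $M'(k,r)=\Omega((k/T)^2)$ *for large k/r.*

If $t\ge T/2$, then $kR/t\le R^2+(k/T)^2$. Otherwise, writing x = k/r, we have $R\le r\sqrt{2+x}$, and so

$$kR/t\le r^2x\sqrt{2+x}=O\bigl(r^2(1+x^2/T^2)\bigr)=O(M(k,r)).$$

Thus M is admissible. For the converse, suppose $M'(k_0,R)\le CR^2$ and that M′ satisfies (1). Take $R=\lfloor\delta k/T\rfloor$ with $\delta=\min\{1/2,\gamma/(2C)\}$. For large k/r we have $R\ge r$ and $t\le T$. Then

$$M'(k,r)\ge\gamma Rk/T-CR^2\ge\gamma Rk/(2T)=\Omega((k/T)^2).$$

**Example 3.** *The bound* $r2^k$ *is attainable. Every attainable bound with* $M(k_0,R)=O(R)$ *is at least* $r2^{\Omega(k)}$ *for large k.*

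If $k\le t$, then $\Phi\le2R$. Otherwise, convexity of $2^t/t$ on [1, k] gives $kR/t=(rk/2)(2^t/t)\le r2^{k-1}$. So (1) holds with γ = 1. Conversely, if $M(k_0,R)\le CR$, take $R=r2^{t-1}$ with $t=\lfloor\gamma k/(2C)\rfloor$. Then (1) gives $M(k,r)\ge CR$.

For the bound $r2^k$, the numbers $m_j$ are at most $2^{k_0+1}$. In round n the algorithm therefore consults only programs of length O(log n), and its weights have polynomially many digits. Over a fixed alphabet, it runs in time polynomial in n whenever the family is computable in polynomial time. This speed comes from postponing long programs.

**Example 4.** *A predictor which makes O(k) expected mistakes against all fair-coin natives fails to learn the constant generator with probability 1, for some fixed biased coin.*

Suppose $\mathrm{Err}(k,2)\le Ck$. Fix ℓ, and let p be as in the proof of Theorem 1 with r = 2. By (3), the constant generator with coin p satisfies $\mathbf EN_d\le3C(k_1+(d+1)\ell)$ for all large d. If this native were learned with probability 1, then $N_d/d$ would tend almost surely to $1/p\ge2^\ell$. Fatou's lemma would give $2^\ell\le3C\ell$, which is false for large ℓ.

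On the other hand, let ω be any computable, non-decreasing, unbounded function on the positive integers, with positive integer values. Let κ(R) be the least k with $\omega(k)\ge R$. Then $kR\le k\omega(k)+R\kappa(R)$. Hence $k\omega(k)+r\kappa(r)$ is attainable, however slowly ω grows.

*Table 1.* The cost of tolerating an unknown bias.

| Mistakes allowed for programs of length $k_0$ | Mistakes for length k and a fair coin |
|---|---|
| O(r) | exponential in k |
| O(r²) | Θ(k²/log² k) |
| finite for every r | kω(k) for any ω as above, but not O(k) |
| no requirement for r > 2 | Θ(k) |

## 7. Conclusion

Learning in Koppel's sense does not require the guesses to be fair, independent or computably distributed, nor does it require their bias to be known. Inequality (1) describes the cost up to a constant factor. We have not tried to make that factor small, and the algorithm remains enumerative. Three features of the result deserve mention.

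*An adversarial guesser is no harder than an unknown coin.* For a rich family, the same bounds are attainable against coin natives as against all natives.

*No learner is best for every native.* By Examples 3 and 4, readiness to accept a long rule must be paid for when the native is a lopsided guesser. Caution about lopsided guessers must be paid for when the rule is long.

*The two remaining assumptions cannot simply be dropped.* No algorithm learns all computable generators, since a computable deterministic generator can contradict it in every round. Nor can the constant 1/r be replaced by a computable sequence of rationals $\varepsilon_n\in(0,1/2]$ tending to 0, however slowly. Choose computable rounds $n_1<n_2<\cdots$ with $\varepsilon_{n_i}\le2^{-i-1}$. Let one native always know that the answer is 0. Let another do the same, except that in round $n_i$ he guesses, saying 1 with probability $\varepsilon_{n_i}$. With probability at least 1/2 he too produces only zeros, so no predictor learns both.

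The fast algorithm of Example 3 has a mistake bound exponential in k, which suggests a further question.

**Problem:** For which families can a bound polynomial in k and r be attained by an algorithm that runs in polynomial time?
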